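# A Golden-Ratio Barrier for Nesterov's Method with a Running Curvature Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the strong convexity parameter $\mu$ is unknown, Nesterov's method can be tuned with the smallest curvature seen between its iterates. The algorithm UPN of Jensen, Jørgensen, Hansen and Jensen does this, with a restart test as a safeguard. We determine what the estimate can achieve without restarts, assuming that the smoothness constant $L$ is known. Among all rules that compute a nondecreasing momentum from the history of the estimate, the best exponent of $Q=L/\mu$ in a dimension-free linear rate is $(\sqrt5-1)/2\approx0.618$. A one-line rule attains it, also under convex constraints. For UPN without restarts, with a fixed initial estimate of at most $L/25$, the exponent is exactly $2/3$. If the initial estimate may lie anywhere between $\mu$ and $L$, both lower bounds hold already in $\mathbb R^5$, the first for rules that keep the momentum fixed until the estimate changes. In that setting UPN without restarts misses the optimal rate even if it compares all pairs of points from the last $o(\sqrt Q)$ iterations.

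## 1 Introduction

Regularized inverse problems often lead to large, smooth and badly conditioned convex programs. For a $\mu$-strongly convex objective with $L$-Lipschitz gradient, Nesterov's method reduces the error by a factor $\epsilon$ in $O(\sqrt Q\log\epsilon^{-1})$ iterations, where $Q=L/\mu$. This is optimal in high dimension [12]. The momentum, however, depends on $\mu$, which is rarely available.

The classical remedy is to guess $\mu$ and restart when progress is too slow [13]. Another is to measure the curvature between iterates [5, 7, 11]. The algorithm UPN of Jensen, Jørgensen, Hansen and Jensen [7], developed for total variation tomography, combines the two. Its momentum comes from the running minimum of a curvature quotient, while its bound $O(\sqrt Q\log(Q/\epsilon))$ comes from a restart test. In the experiments of [7] that test is hardly ever triggered. This suggests two questions. Can the restart be dropped? If not, can another formula for the momentum make up for it?

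The best earlier guarantee we know for UPN without restarts is $O(Q\log\epsilon^{-1})$, which holds for any momentum in $[0,1]$ [4, Lemma 3]. Cavalcanti, Lessard and Wilson [5] prove the same global rate for a running minimum of secant quotients, and local acceleration under further assumptions that include a Lipschitz Hessian at the minimizer. Barré, Taylor and d'Aspremont [4] obtain the exponent $3/4$ with an estimate that needs the optimal value. Other restart-free methods for unknown $\mu$ are proposed in [9, 10, 15]. Our lower bounds concern the rules of Section 2 and make no claim about those methods.

This paper answers both questions in the negative and finds the exact exponents. Suppose that $L=1$, the estimate reads $m$, and the momentum is $1-\gamma$ with $m\le\gamma\le\sqrt m$. If the reading is correct, the error decays at a rate of about $\gamma$ per iteration. We show that the same reading can persist when $\mu$ is only about $m\gamma$, and the rate is then about $m$. For $\gamma=m^p$ the two cases cost $Q^p$ and $Q^{1/(1+p)}$ iterations. UPN corresponds to $p=1/2$, and the costs balance at
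$$p_\star=\tfrac12(\sqrt5-1).$$

The main construction is a function of five variables on which the estimate never improves, however close the iterates come to the minimizer. We prescribe an orbit and interpolate a convex function through it. Prescribed cycles and spirals have been used to study fixed-parameter methods in [6, 14], and examples in which gradient restart never occurs are given in [3]. Our orbit drifts along a flat direction, and the drift sustains a small, fast rotation that hides the flatness.

Section 2 defines the methods, and Section 3 gives the inequalities behind the upper bounds. Section 4 presents two test problems, and Section 5 contains the complexity theorems. The two longer proofs are in the appendices.

We scale $f$ so that $L=1$ and $Q=1/\mu$. The class $\mathcal F_{\mu,L}$ consists of the $\mu$-strongly convex functions on $\mathbb R^N$ with $L$-Lipschitz gradient. The minimizer is $x^\star$, the minimum is $f^\star$, and the *relative error* of $x_k$ is $(f(x_k)-f^\star)/(f(x_0)-f^\star)$. Norms are Euclidean, and $0<\epsilon\le1/2$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

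## 2 Nesterov's Method With a Curvature Estimate

We minimize $f\in\mathcal F_{\mu,1}$ over a closed convex set $\mathcal Q$ with projection $P_{\mathcal Q}$. Put
$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad M(x,y)=\frac{2D(x,y)}{\|x-y\|^2},$$
with $M(x,x)=\infty$. Note that $M\ge\mu$.

**Algorithm 1.** Choose $x_0=y_0\in\mathcal Q$ and an initial estimate $\mu_0=\bar\mu\in[\mu,1]$. For $k=0,1,\dots$ set
$$\begin{aligned}
x_{k+1}&=P_{\mathcal Q}(y_k-\nabla f(y_k)),\\
y_{k+1}&=x_{k+1}+(1-\gamma_{k+1})(x_{k+1}-x_k),\\
\mu_{k+1}&=\min\{\mu_k,\,M(x_{k+1},y_{k+1})\}.
\end{aligned}$$

**Definition 2.1.** A *rule* specifies the damping $\gamma_{k+1}\in[0,1]$ as an arbitrary function of $k$ and $\mu_0,\dots,\mu_k$. It is *monotone* if $\gamma_k$ is nonincreasing on every run. It is *stationary* if $\gamma_k$ stays constant as long as the estimate equals $\bar\mu$.

The *power rule* $\gamma_{k+1}=\mu_k^{\,p}/3$ is monotone and stationary. The *UPN rule*, for $\bar\mu<1$, starts from $\theta_0=\sqrt{\bar\mu}$ and sets
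$$\theta_{k+1}^2=(1-\theta_{k+1})\theta_k^2+\mu_k\theta_{k+1},\quad\theta_{k+1}>0,\qquad
1-\gamma_{k+1}=\frac{\theta_k(1-\theta_k)}{\theta_k^2+\theta_{k+1}}.$$
This is UPN with known $L$ and without restarts. UPN begins with one plain gradient step, which we absorb into $x_0$. Each starting point in our examples is the result of such a step.

**Lemma 2.2.** *For the UPN rule, $\sqrt{\mu_k}\le\theta_{k+1}\le\theta_k$ and*
$$\frac1{\theta_{k+1}}-\frac1{\theta_k}=\frac{\theta_k^2-\mu_k}{\theta_k(\theta_k+\theta_{k+1})}.\tag{2.1}$$
*Moreover $\gamma_{k+1}=g(\theta_k,\mu_k)$, where $g(\theta,m)$ is nondecreasing in both arguments for $0<m\le\theta^2<1$, and $g(\sqrt m,m)=2\sqrt m/(1+\sqrt m)$. In particular the rule is monotone and stationary.*

*Proof.* Let $\theta'$ be the successor of $\theta$ for an estimate $m\le\theta^2$, and let $q=\theta'/\theta$. The recursion gives
$$q-1/q=m/\theta-\theta,\qquad \theta'^2-m=(1-\theta')(\theta^2-m),\qquad \theta^2-\theta'^2=\theta'(\theta^2-m).$$
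These imply $q\le1$, $\theta'^2\ge m$ and (2.1). Next, $1/(1-g)=(\theta+q)/(1-\theta)$. Here $q$ increases with $m$, and $\partial q/\partial\theta=-(1+m/\theta^2)/(1+q^{-2})\ge-1$. So $g$ is nondecreasing in both arguments. If $m=\theta^2$ then $q=1$. ∎

## 3 First-Order Inequalities

Let $v_k=x_k-x_{k-1}$ and $\beta_k=1-\gamma_k$, with $v_0=0$ and $\gamma_0=\gamma_1$. The gradient map is $G_k=y_k-x_{k+1}=\beta_kv_k-v_{k+1}$. Put
$$s_{k+1}=G_k+\nabla f(x_{k+1})-\nabla f(y_k),\qquad \sigma_k=\tfrac12\|s_k\|^2 .$$
We need the usual gradient map inequality with an extra term $\sigma_{k+1}$. Refinements of this kind are known, see for example [17].

**Lemma 3.1.** *For all $u\in\mathcal Q$,*
$$f(u)\ge f(x_{k+1})+\langle s_{k+1},u-x_{k+1}\rangle,\tag{3.1}$$
$$f(u)\ge f(x_{k+1})+\langle G_k,u-x_{k+1}\rangle-\tfrac12\|G_k\|^2+\sigma_{k+1}+D(u,y_k).\tag{3.2}$$

*Proof.* The vector $G_k-\nabla f(y_k)$ is an outer normal to $\mathcal Q$ at $x_{k+1}$. This gives (3.1), and also
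$$f(u)\ge f(x_{k+1})+\langle G_k,u-x_{k+1}\rangle+D(u,y_k)-D(x_{k+1},y_k).$$
Let $e=s_{k+1}-G_k$. Smoothness gives $D(y_k,x_{k+1})\ge\frac12\|e\|^2$ [12, Theorem 2.1.5]. Hence
$$D(x_{k+1},y_k)=-\langle e,G_k\rangle-D(y_k,x_{k+1})\le\tfrac12\|G_k\|^2-\sigma_{k+1}.\qquad∎$$

Taking $u=x_k$ in (3.2) shows that the energy $E_k=f(x_k)-f^\star+\frac12\|v_k\|^2$ never increases:
$$E_{k+1}\le E_k-\tfrac12(1-\beta_k^2)\|v_k\|^2-\sigma_{k+1}-D(x_k,y_k).\tag{3.3}$$

The next two lemmas concern any $n$ consecutive iterations with nonincreasing damping. We renumber them $0,\dots,n-1$, so $v_0$ need not vanish. The first lemma uses a standard inequality for inertial methods [1].

**Lemma 3.2.** *If $0<\gamma_-\le\gamma_k\le\gamma_+$ throughout, then $E_n\le C(\gamma_-^{-1}+Q\gamma_+)E_0/n$.*

*Proof.* Let $h_k=\frac12\|x_k-x^\star\|^2$ and $d_k=h_k-h_{k-1}$. By (3.2) with $u=x^\star$,
$$f(x_{k+1})-f^\star\le\tfrac12\|y_k-x^\star\|^2-h_{k+1}\le d_k-d_{k+1}-\gamma_kd_k+\|v_k\|^2 .$$
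We sum over $k<n$. Strong convexity and (3.3) give
$$|d_0|,|d_n|\le3\sqrt Q\,E_0,\qquad h_{-1}\le4QE_0,\qquad \sum_{k\le n}\|v_k\|^2\le 2E_0/\gamma_- .$$
Since $\gamma_k$ is nonincreasing, summation by parts gives $-\sum\gamma_kd_k\le\gamma_0h_{-1}$. Finally $nE_n\le\sum_{k=1}^nE_k$ and $2\sqrt Q\le\gamma_-^{-1}+Q\gamma_+$. ∎

The second lemma says that a reading $m$ forces convergence at rate $m$, even when it greatly overestimates $\mu$.

**Lemma 3.3.** *There is an absolute constant $\eta\in(0,1)$ with the following property. Suppose that throughout*
$$0<\gamma\le\gamma_k\le\min\{(1+\eta)\gamma,\tfrac13\},\qquad M(x_k,y_k)\ge m,$$
*where $\gamma^2/4\le m\le\gamma$. Then $E_n\le CQ^2\gamma^{-2}e^{-cmn}E_0$.*

*Proof.* See Appendix A. ∎

## 4 Two Test Problems

Both problems are unconstrained. The first allows variable damping and spends one coordinate per iteration.

**Lemma 4.1.** *Let $0<\mu<m\le1/2$ and $\mu\le\gamma^2/8$, and prescribe any dampings $\gamma_k\in[\gamma,1]$. For each $K\ge1$ there are $f\in\mathcal F_{\mu,1}$ on $\mathbb R^{K+1}$ and $x_0$ such that:*

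1. *$M(x_k,y_k)=m$ whenever $1\le k\le K$ and $\gamma_k<1$;*
2. *the relative error of $x_K$ is at least $\exp(-(2m+8\mu/\gamma)K)$.*

*Proof.* Let $\xi_k,\zeta_k$ be the iterates $x_k,y_k$ for the function $\mu t^2/2$, started at $1$. Put $R=4\mu/\gamma\le\gamma/2$. Then
$$(1+R)(1-(1-\gamma)R)(1-\mu)\ge(1+2\mu)(1-\mu)\ge1 .$$
By induction, $1\le\xi_{k-1}/\xi_k\le1+R$. Thus
$$\xi_0=\zeta_0>\xi_1\ge\zeta_1>\xi_2\ge\cdots>0,\qquad \xi_k\ge e^{-4\mu k/\gamma}.\tag{4.1}$$

Let $r=(m-\mu)/(1-\mu)\le m$. For $1\le i\le K$ define
$$\varphi_i(t)=\tfrac\mu2t^2+\tfrac{1-\mu}2(\zeta_{i-1}-t)_+^2,\qquad \alpha_i^2=r(1-r)^{i-1},$$
and let $\varphi_{K+1}(t)=\mu t^2/2$ and $\alpha_{K+1}^2=(1-r)^K$. Take $f(u)=\sum_i\alpha_i^2\varphi_i(u_i/\alpha_i)$ and $x_0=(\alpha_i)$.

For $t\le\zeta_{i-1}$ we have $t-\varphi_i'(t)=\xi_i$. By (4.1), coordinate $i$ of $x_k$ is therefore $\alpha_i\xi_{\min(k,i)}$ for $k\le K$. Between $x_k$ and $y_k$, the coordinates $i<k$ do not move, coordinate $k$ has curvature $1$, and the others have curvature $\mu$. Hence $M(x_k,y_k)=r+(1-r)\mu=m$.

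The initial error is at most $\mu/2$. The last coordinate alone contributes $(1-r)^K\mu\xi_K^2/2$ to the error of $x_K$, which proves the second claim. ∎

The second problem has five variables, serves for all iterations at once, and also defeats tests between distant iterates.

**Theorem 4.2.** *There are absolute constants $c_0,c_1>0$ such that the following holds whenever $\omega,\gamma,\rho>0$ satisfy*
$$\omega^2\le\gamma\le c_0\omega,\qquad \rho\le c_0\gamma .$$
*There are $f\in\mathcal F_{c_1\gamma\rho,\,1}$ on $\mathbb R^5$ and $x_0$ for which the iterates with constant damping $\gamma$ have these properties:*

1. *$M(u,u')\ge c_1\rho\,\omega^2/\gamma$ for all $u\in\{x_i,y_i\}$ and $u'\in\{x_j,y_j\}$ with $|i-j|\le c_1/\omega$;*
2. *the relative error of $x_k$ is at least $c_1e^{-2\rho k}$ for every $k$.*

*Proof.* See Appendix B. ∎

**Remark 4.3.** The quotient $\langle\nabla f(u)-\nabla f(u'),u-u'\rangle/\|u-u'\|^2$ is the mean of $M(u,u')$ and $M(u',u)$. The secant quotient $\|\nabla f(u)-\nabla f(u')\|/\|u-u'\|$ is at least as large. Property 1 therefore holds for both.

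## 5 Iteration Complexity

**Theorem 5.1.** *Let $f\in\mathcal F_{\mu,1}$, let $\mathcal Q$ be closed and convex, and let $\bar\mu\in[\mu,1]$. With the power rule and $p\in[1/2,1]$, Algorithm 1 has relative error at most $\epsilon$ after*
$$O\big(Q^{\max\{p,\,1/(1+p)\}}\log(Q/\epsilon)\big)$$
*iterations. For $p=p_\star$ this is $O(Q^{p_\star}\log(Q/\epsilon))$.*

*Proof.* Let $m_*=Q^{-1/(1+p)}$. Cover $[m_*,1]$ by levels $[\ell,(1+\eta)\ell)$ with $\ell=m_*(1+\eta)^i$. While the estimate stays in one level, Lemma 3.3 applies with $\gamma=\ell^p/3$ and $m=\ell/3$. So the estimate leaves that level within $C\ell^{-1}\log(Q/\epsilon)$ iterations, unless the energy has already fallen by the factor $\epsilon$. These times sum to $O(m_*^{-1}\log(Q/\epsilon))$.

Once the estimate is below $m_*$, Lemma 3.2 applies with $\gamma_-=\mu^p/3$ and $\gamma_+=m_*^p/3$. The energy then halves every $O(Q^p+Q^{1/(1+p)})$ iterations. ∎

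We say that a rule *achieves the exponent* $p$ on a class of unconstrained problems if there are $a>0$ and a finite function $B$ such that, throughout the class and for all $k$,
$$\text{the relative error of }x_k\text{ is at most }B(Q)\exp(-akQ^{-p}).\tag{5.1}$$
The function $B$ is arbitrary, so any start-up cost depending on $Q$ is allowed.

**Theorem 5.2.** *Let $p<p_\star$.*

1. *Fix any $\bar\mu\in(0,1]$. No monotone rule achieves the exponent $p$ on the problems of all dimensions with $\mu\le\bar\mu$.*
2. *No stationary rule achieves the exponent $p$ on the problems in $\mathbb R^5$, uniformly over $\bar\mu\in[\mu,1)$.*

*Proof.* Suppose that (5.1) holds. We may assume $p\ge1/2$. Let $m$ be small, and in part 2 take $\bar\mu=m$.

First run the rule on $m\|x\|^2/2$. The estimate equals $\bar\mu$ until the first step with nonzero momentum, and equals $m$ from then on. The dampings are nonincreasing, with some limit $\gamma(m)$. We claim that
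$$\gamma(m)\ge a'm^p\tag{5.2}$$
for all small $m$, with $a'\in(0,1]$ independent of $m$.

This is clear if $\gamma(m)\ge\sqrt m$. Otherwise consider the $2\times2$ matrices that map $(x_k,x_{k-1})$ to $(x_{k+1},x_k)$. They converge to a matrix with nonreal eigenvalues of squared modulus $(1-m)(1-\gamma(m))$, which is a multiple of a rotation in a suitable basis. The state never vanishes: $x_k=(1-m)^kx_0$ while the momentum is zero, and afterwards the matrices are invertible. Hence
$$\limsup_k f(x_k)^{1/k}\ge(1-m)(1-\gamma(m)).$$
Comparison with (5.1) gives $am^p\le2(m+\gamma(m))$, and (5.2) follows since $p<1$.

*Part 1.* Apply Lemma 4.1 to the same dampings, with $\gamma=a'm^p$ and $\mu=m\gamma$. Its hypotheses hold for small $m$. Up to iteration $K$ the rule receives the same estimates as on the quadratic, so it does produce these dampings. The relative error of $x_K$ is at least $e^{-10mK}$. Letting $K\to\infty$ in (5.1) gives
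$$a\,(a'm^{1+p})^p\le10m .$$
As $m\to0$ this forces $p(1+p)\ge1$, a contradiction.

*Part 2.* For small $m$ we have $\gamma(m)\le c_0^2$. Otherwise (4.1) would limit the rate on the quadratic to $O(m)$, contrary to (5.1). By (5.2) we may therefore apply Theorem 4.2 with $\gamma=\gamma(m)$, $\omega=\sqrt\gamma$ and $\rho=m/c_1$. The estimate never falls below $\bar\mu=m$, so the damping stays constant. The function belongs to $\mathcal F_{\mu,1}$ with $\mu=a'm^{1+p}$, and (5.1) gives $a\mu^p\le2m/c_1$. This is the same contradiction. ∎

We now turn to UPN itself.

**Theorem 5.3.** *Consider Algorithm 1 with the UPN rule.*

1. *If $\mu\le\bar\mu\le1/25$, then for every $f\in\mathcal F_{\mu,1}$ and every closed convex $\mathcal Q$, the relative error is at most $\epsilon$ after $O(Q^{2/3}\log(Q/\epsilon))$ iterations.*
2. *If $Q\ge512$ and $Q^{-2/3}\le\bar\mu<1$, then for every $K\ge1$ there is an unconstrained problem in $\mathbb R^{K+1}$ on which the relative error of $x_K$ is at least $\exp(-10KQ^{-2/3})$.*

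*Proof.* For part 1, use the levels from the proof of Theorem 5.1 with $m_*=Q^{-2/3}$. By Lemma 2.2 all dampings are at most $1/3$.

Suppose that the estimate is at most $(1+\eta)\ell$. By (2.1), $1/\theta_k$ grows by at least $\eta/4$ per iteration until $\theta_k\le(1+\eta)\sqrt\ell$. This takes $O(\ell^{-1/2})$ iterations. From then on, and while the estimate is at least $\ell$, Lemma 2.2 places the damping in $[\gamma,(1+\eta)\gamma]$ with $\gamma=2\sqrt\ell/(1+\sqrt\ell)$. Lemma 3.3 applies with $m=\ell$, so the levels together cost $O(m_*^{-1}\log(Q/\epsilon))$ iterations.

Once the estimate is below $m_*$, another $O(m_*^{-1/2})$ iterations bring the damping into $[\sqrt\mu,4\sqrt{m_*}]$. By Lemma 3.2 the energy then halves every $O(Q^{2/3})$ iterations.

For part 2, let $m=Q^{-2/3}$. The estimates $\bar\mu,m,m,\dots$ produce dampings in $[\sqrt m,1)$. Apply Lemma 4.1 with $\gamma=\sqrt m$. ∎

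A natural repair is to look further back. The *window-$w$ estimate* is the running minimum of $\bar\mu$ and of $M(u,u')$ over all pairs of points $x_i,y_i$ generated at most $w$ iterations apart.

**Theorem 5.4.** *Let $Q\ge C$ and $1\le w\le c\sqrt Q$. There are $f\in\mathcal F_{1/Q,1}$ on $\mathbb R^5$, a point $x_0$ and an initial estimate $\bar\mu\in[1/Q,1/25]$ for which the UPN rule with the window-$w$ estimate needs at least*
$$c\,\min\{Q^{2/3},\,Q^{3/4}w^{-1/2}\}\,\log(c_1/\epsilon)$$
*iterations to reach relative error $\epsilon$, for every $\epsilon<c_1$.*

*Proof.* Take
$$\bar\mu=m=\min\Big\{(4Q)^{-2/3},\frac{c_1}{2w\sqrt Q}\Big\},\quad
\gamma=\frac{2\sqrt m}{1+\sqrt m},\quad
\omega=\min\Big\{\sqrt\gamma,\frac{c_1}w\Big\},\quad
\rho=\frac1{c_1Q\gamma}.$$
Both $(\gamma/\omega)^2$ and $\rho/\gamma\asymp1/(Qm)$ are $O(Q^{-1/3}+w/\sqrt Q)$. So Theorem 4.2 applies, and $m\ge1/Q$. Since $\omega^2\ge4Qm^2$, every measured quotient is at least $\omega^2/(Q\gamma^2)\ge m$. The estimate and the damping therefore never change. The error bound in Theorem 4.2 and $1/\rho\asymp Q\sqrt m$ give the claim. ∎

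## 6 Conclusion

The restart in UPN is not needed for convergence, but it is needed for the bound proved in [7]. Without it the exponent of $Q$ is $2/3$, for a fixed initial estimate of at most $L/25$. Changing the momentum formula lowers the exponent to $(\sqrt5-1)/2$, and no monotone rule does better. For unfavorable initial estimates, the UPN rule remains suboptimal in five dimensions unless the curvature test spans on the order of $\sqrt Q$ iterations.

Our upper bounds assume that $L$ is known, and they match the lower bounds up to constants when $\epsilon\le1/Q$. The test problems are general smooth strongly convex functions, so they do not conflict with the good behavior observed on total variation problems. We have not determined whether five is the smallest possible dimension, or whether Theorem 5.4 is sharp for $w>Q^{1/6}$.

## Appendix A: Convergence Forced by Measured Curvature

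We prove Lemma 3.3. The idea is that a multiple of $-v_k$ is the slope of an affine minorant of $f$ on $\mathcal Q$, and measured curvature makes this slope shrink. The weights resemble those used for gradient norm bounds in [8]. All $O(\eta)$ terms have absolute constants.

**A.1 A potential.** Put $a_0=\gamma_0$ and $a_{k+1}=a_k/(a_k+\beta_k)$. By induction, $\gamma_k\le a_{k+1}\le a_k\le1/3$. Define
$$p_k=a_kv_k,\qquad S_k=\sup_{u\in\mathcal Q}\{f(x_k)-f(u)-\langle p_k,u-x_k\rangle\}\ge0,$$
$$b_k=\frac{a_k^2}{1-2a_k},\qquad P_k=\tfrac12\|p_k\|^2,\qquad \Phi_k=b_kS_k+P_k .$$
Strong convexity gives $S_0\le E_0+\|p_0\|\|x_0-x^\star\|+QP_0$. Taking $u=x^\star$ gives $f(x_n)-f^\star\le S_n+\|p_n\|\|x_n-x^\star\|$, and hence $f(x_n)-f^\star\le2S_n+4QP_n$. Therefore
$$\Phi_0\le CQE_0,\qquad E_n\le CQ\gamma^{-2}\Phi_n.\tag{A.1}$$

Write $a=a_{k+1}$ and $b=b_{k+1}$. Since $a\beta_k=(1-a)a_k$, we have $p_{k+1}=(1-a)p_k-aG_k$. Splitting the supremum accordingly and using (3.2),
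$$S_{k+1}\le(1-a)\big(S_k+f(x_{k+1})-f(x_k)+\langle p_k,v_{k+1}\rangle\big)+a\big(\tfrac12\|G_k\|^2-\sigma_{k+1}\big).$$
Now use (3.3), the bound $D(x_k,y_k)\ge\frac m2\beta_k^2\|v_k\|^2$, and the identity
$$(1-a)\langle p_k,v_{k+1}\rangle+\tfrac a2\|G_k\|^2=\tfrac a2\big(\beta_k^2\|v_k\|^2+\|v_{k+1}\|^2\big).$$
The result is
$$S_{k+1}+\tfrac{1-2a}2\|v_{k+1}\|^2\le(1-a)S_k+\tfrac12\big(1-(1-a)m\big)\beta_k^2\|v_k\|^2-\sigma_{k+1}.$$

Multiply by $b$, and note that $\frac12b\beta_k^2\|v_k\|^2=(1+b)P_k$. We have $a\ge m$ and $b\le b_k$. Also $\bar b\le b\le(1+O(\eta))\bar b$, where $\bar b=\gamma^2/(1-2\gamma)\le12m$. For small $\eta$ it follows that
$$\Phi_{k+1}\le(1-m/2)\Phi_k+\bar b\,(P_k-\sigma_{k+1}).\tag{A.2}$$

**A.2 The last term is negligible on average.** Let $T=\lceil1/(\eta\gamma)\rceil$ and $U_k=\frac12\gamma^2\|v_k\|^2=(1+O(\eta))P_k$. For $1\le j<n$ put $l=\min\{j+T,n\}$. Sum (3.3) from $j$ to $l-1$, and bound $f(x_j)-f(x_l)$ by (3.1):
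$$\sum_{k=j+1}^l\Big[(\gamma-\tfrac12\gamma^2)\|v_k\|^2+\sigma_k\Big]\le\tfrac12\|v_j\|^2+\|s_j\|\sum_{k=j+1}^l\|v_k\| .$$
Since $\|s_j\|\|v_k\|\le\sigma_j/\gamma+\frac\gamma2\|v_k\|^2$, this implies
$$\frac1T\sum_{k=j+1}^l\big[(1-\gamma)U_k+\gamma\sigma_k\big]\le\sigma_j+\eta U_j.\tag{A.3}$$

Let $\lambda=1+\eta^2m$, so that $\lambda^T=1+O(\eta)$. Put $\mathcal P=\sum_{k=0}^{n-1}\lambda^kP_k$ and $\mathcal S=\sum_{k=1}^n\lambda^k\sigma_k$. Multiply (A.3) by $\lambda^j$ and sum over $j$. Each index $k$ with $T<k\le n$ occurs $T$ times on the left. By (3.3), the indices $k\le T$ contribute at most $CE_0$ to $\mathcal P$ and $\mathcal S$. Thus
$$(1-O(\eta))\big[(1-\gamma)\mathcal P+\gamma\mathcal S\big]\le\mathcal S+\eta\mathcal P+CE_0 .$$
As $\gamma\le1/3$, we obtain $\mathcal S\ge(1-O(\eta))\mathcal P-CE_0$.

Finally, multiply (A.2) by $\lambda^{k+1}$ and sum:
$$\lambda^n\Phi_n+\frac m4\sum_{k<n}\lambda^k\Phi_k\le\Phi_0+\bar b(\lambda\mathcal P-\mathcal S)\le\Phi_0+O(\eta)m\mathcal P+CE_0 .$$
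Since $P_k\le\Phi_k$, the left side absorbs the term $O(\eta)m\mathcal P$ when $\eta$ is a small absolute constant. So $\lambda^n\Phi_n\le\Phi_0+CE_0$, and (A.1) completes the proof. ∎

## Appendix B: The Five-Dimensional Problem

We prove Theorem 4.2. We use the following extension theorem, proved in [16] for finite families and in [2] for arbitrary ones.

*If points $u_i$, vectors $g_i$ and numbers $f_i$ satisfy*
$$f_j-f_i-\langle g_i,u_j-u_i\rangle\ge\frac1{2L'}\|g_j-g_i\|^2\quad\text{for all }i,j,$$
*then some convex function with $L'$-Lipschitz gradient has value $f_i$ and gradient $g_i$ at each $u_i$.*

Identify $\mathbb R^5$ with $\mathbb C^2\times\mathbb R$, with the real inner product. Put
$$h=\gamma/\omega\le c_0,\qquad \chi=\omega^2/\gamma\le1,\qquad H(t)=e^{-\rho t}.$$
Then $\omega=h\chi\le h$ and $\omega^2\le\gamma\le h^2$. No constant below depends on $c_0$, which is chosen last.

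**B.1 The rotation.** We use two circular modes whose frequencies rise and fall in turn. Most of the energy is kept in the mode whose frequency is rising, and this gain offsets the damping.

Primes denote derivatives in the slow time $s=\gamma t$, and dots denote derivatives in $t$. Set
$$\nu_1=e^{\sin2\lambda s},\qquad \nu_2=e^{-\sin2\lambda s},\qquad \pi_1=\cos\lambda s,\qquad \pi_2=\sin\lambda s .$$
The mean $\bar\nu$ of $\sum_j\pi_j^2\nu_j^2$ over a period does not depend on $\lambda$. Choose $\lambda=1+\chi\bar\nu-2\rho/\gamma\in[1/2,9]$, and define $R$ by $R(0)=1$ and
$$2R'/R=\sum_j\pi_j^2\big(\nu_j'/\nu_j-1-\chi\nu_j^2\big).$$
Because $\sum_j\pi_j^2\nu_j'/\nu_j=2\lambda\cos^22\lambda s$, the right side is periodic with mean $-2\rho/\gamma$. Hence $R(\gamma t)\asymp H(t)$.

Let $A_j=R\pi_j/\nu_j$ and $\tau_j=2\nu_jA_j'+\nu_j'A_j+(1+\chi\nu_j^2)\nu_jA_j$. The equation for $R$ says exactly that
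$$\sum_j\nu_jA_j\tau_j=(R^2)'-R^2\sum_j\pi_j^2\big(\nu_j'/\nu_j-1-\chi\nu_j^2\big)=0.\tag{B.1}$$
Take phases with $\dot\phi_j=\omega\nu_j$, and define curves in $\mathbb C^2$ by
$$X_j=A_je^{i\phi_j},\qquad W(t)=X(t)+(1-\gamma)\big(X(t)-X(t-1)\big),\qquad \Gamma(t)=\frac{W(t)-X(t+1)}{\omega^2}.$$

Write $O_1(\varepsilon)$ for a function of size $O(\varepsilon H)$ whose $t$-derivative is $O(\varepsilon\omega H)$. For $n\le5$ the $n$th derivative of $X$ is $O(\omega^nH)$. Taylor's formula with integral remainder gives
$$\begin{aligned}
W_j&=X_j+\dot X_j+O_1(\omega^2)=(1+i\omega\nu_j)X_j+O_1(\gamma),\\
\Gamma_j&=-\omega^{-2}(\ddot X_j+\gamma\dot X_j)+O_1(\gamma)\\
&=\big[\nu_j^2A_j-ih(2\nu_jA_j'+\nu_j'A_j+\nu_jA_j)\big]e^{i\phi_j}+O_1(h^2).
\end{aligned}$$
Let $\Lambda=\operatorname{diag}(\nu_1^2,\nu_2^2)$ and $J=\Gamma-\Lambda W$. Then
$$J_j=-ih\tau_je^{i\phi_j}+O_1(h^2),\qquad \dot W_j=i\omega\nu_jX_j+O(\gamma H).$$
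By (B.1) the leading term of $\langle J,\dot W\rangle$ cancels. Consequently
$$\|J\|\le ChH,\quad\|\dot J\|\le C\gamma H,\quad|\langle J,\dot W\rangle|\le Ch\gamma H^2,\quad|\langle W_j,\dot W_j\rangle|\le C\gamma H^2.\tag{B.2}$$

Both $X$ and $W$ have speed $\asymp\omega H$ and acceleration $O(\omega^2H)$. So there is $c_2\in(0,1)$ such that
$$\|X(u)-X(t)\|,\ \|W(u)-W(t)\|\ \ge\ c\,\omega|u-t|H(t)\qquad\text{if }|u-t|\le c_2/\omega.\tag{B.3}$$

**B.2 Interpolation.** Fix $t,u\ge0$. Let $\Delta$ denote the value at $u$ minus the value at $t$, and put
$$l=|u-t|,\qquad d=\gamma\Big|\int_t^uH\Big|,\qquad I=\int_t^u\langle\Gamma(r)-\Gamma(t),\dot W(r)\rangle\,dr .$$
We claim that
$$I\ge\tfrac1{16}\|\Delta W\|^2-C_1d^2,\qquad \|\Delta\Gamma\|\le C(\|\Delta W\|+d).\tag{B.4}$$

Suppose first that $l\ge1/\gamma$. Then $H\le Cd$ between $t$ and $u$, so $W$ and $\Gamma$ are $O(d)$ there. By (B.2), $\langle\Gamma,\dot W\rangle=O(\gamma H^2)$. Hence $I=O(d^2)$, and (B.4) holds.

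Suppose now that $l<1/\gamma$. Then $H$ varies by a bounded factor between $t$ and $u$, and $d\asymp\gamma lH$. Write
$$\Gamma(r)-\Gamma(t)=\Lambda(t)\big(W(r)-W(t)\big)+\big(\Lambda(r)-\Lambda(t)\big)W(r)+\big(J(r)-J(t)\big).$$
This gives the bound on $\Delta\Gamma$. The three terms contribute to $I$ as follows.

- The first contributes $\frac12\langle\Lambda(t)\Delta W,\Delta W\rangle\ge\frac1{15}\|\Delta W\|^2$.
- The second contributes $O(\gamma l\cdot\gamma H^2\cdot l)=O(d^2)$, by the last bound in (B.2).
- If $l\le c_2/\omega$, the third contributes $O(\gamma lH\cdot\omega lH)=O(d\|\Delta W\|)$, by (B.3). If $l>c_2/\omega$, then $hH\le Cd$, and the third contributes
$$\int_t^u\langle J,\dot W\rangle-\langle J(t),\Delta W\rangle=O(h\gamma lH^2+hH\|\Delta W\|)=O(d^2+d\|\Delta W\|).$$

Young's inequality now proves (B.4).

The fifth coordinate pays for the defect $C_1d^2$. Fix $K\ge1$ with $K^2\ge4C_1$ and let $Z=K\gamma H/\rho$, so that $|\Delta Z|=Kd$. For each $t\ge0$, prescribe at the point $(W,Z)$ the gradient $(\Gamma,Z)$ and the value
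$$\tfrac12Z^2-\int_t^\infty\langle\Gamma,\dot W\rangle .$$
For the pair $t,u$, the left side of the extension inequality equals
$$I+\tfrac12(\Delta Z)^2\ge\tfrac1{16}\|(\Delta W,\Delta Z)\|^2 ,$$
and the gradients differ by at most $C\|(\Delta W,\Delta Z)\|$. Subtract the values and gradients of $\frac1{32}\|\cdot\|^2$, apply the extension theorem, and add this quadratic back. We obtain $F\in\mathcal F_{1/16,\,C}$ matching all the data. Letting $t\to\infty$ shows that $F(0)=0$ and $\nabla F(0)=0$.

**B.3 Scaling.** Put
$$\kappa=1-(1-\gamma)(e^\rho-1),\qquad \tilde\mu=1-e^{-\rho}/\kappa,\qquad \delta=\frac{\kappa\sqrt{\tilde\mu}}{K\gamma}.$$
Since $\kappa\tilde\mu=\gamma(e^\rho-1)-2(\cosh\rho-1)$, we have $\tilde\mu\asymp\gamma\rho$ and $\delta^2\asymp\rho/\gamma\le c_0$. Define
$$f_0(\xi,z)=\delta^2F\Big(\frac{\omega\xi}\delta,\frac{\sqrt{\tilde\mu}\,z}\delta\Big),\qquad
x(t)=\Big(\frac\delta\omega X,\frac H\rho\Big),\qquad y(t)=\Big(\frac\delta\omega W,\frac{\kappa H}\rho\Big).$$
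Substitution gives
$$y(t)=x(t)+(1-\gamma)\big(x(t)-x(t-1)\big),$$
$$\nabla f_0(y(t))=\big(\delta\omega\Gamma,\ \kappa\tilde\mu H/\rho\big)=y(t)-x(t+1).$$
Moreover $\nabla f_0$ is $C\omega^2$-Lipschitz, and
$$f_0(\xi,z)-\tfrac1{32}\big(\omega^2\|\xi\|^2+\tilde\mu z^2\big)\quad\text{is convex.}\tag{B.5}$$

**B.4 The first step.** The algorithm starts at rest, so we must launch it onto this orbit. Let $v=x(1)-x(0)$ and $\hat v=v+\nabla f_0(x(0))$. We have $\|v\|\asymp1$, and comparison with $\nabla f_0(y(0))$ gives $\hat v=v+O(\omega)$. Set
$$f=f_0+\psi,\qquad \psi(x)=\frac{\langle\hat v,\,y(1)-x\rangle_+^2}{2\langle\hat v,\,y(1)-x(0)\rangle}.$$
Then $\nabla f(x(0))=-v$.

Since $y(1)-x(0)=(2-\gamma)v$, the function $\psi$ is convex with smoothness constant $\frac12+O(\omega)$. Thus $f\in\mathcal F_{c\gamma\rho,\,3/4}$, and (B.5) holds for $f$ too. In particular $\nabla f$ is a contraction, so $x(0)$ is the result of a gradient step.

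Both $\hat v$ and $\dot y(t)/H(t)$ are within $O(\delta+\omega)$ of $(0,-1)$. Hence $\langle\hat v,\dot y\rangle>0$, and $\psi$ and $\nabla\psi$ vanish at $y(t)$ for $t\ge1$ and at the origin. Starting from $x_0=x(0)$, the iterates are therefore $x_k=x(k)$ and $y_k=y(k)$ for $k\ge1$, and $f^\star=0$.

**B.5 The two properties.** By (B.5), $f(x_k)\ge\tilde\mu e^{-2\rho k}/(32\rho^2)$. On the other hand,
$$f(x_0)\le C(\delta^2+\tilde\mu/\rho^2+1)\le C\tilde\mu/\rho^2 .$$
This proves property 2.

For property 1, each iterate has the form $x(i)$ or $x(i)+\nabla f_0(y(i-1))$. The added gradient has $\xi$-part of norm $\asymp\delta\omega H$ and $z$-part $\asymp\gamma H$. Consider two distinct such points, with difference $(\Delta\xi,\Delta z)$.

- If they have the same index $i$, their difference is that gradient, up to sign.
- If their indices differ by $l$ with $1\le l\le c_2/\omega$, then (B.3) gives $\|\Delta\xi\|\ge c\delta lH-C\delta\omega H$, while $|\Delta z|\le ClH$.

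In both cases $\|\Delta\xi\|\ge c\delta|\Delta z|$, once $c_0$ is small. By (B.5),
$$M\ge\frac{\omega^2\|\Delta\xi\|^2}{16\,(\|\Delta\xi\|^2+|\Delta z|^2)}\ge c\,\omega^2\delta^2\asymp\frac{\rho\,\omega^2}\gamma .$$
Iterates at most $c_2/(2\omega)$ iterations apart fall under one of these two cases, so property 1 follows. ∎
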